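# Input-to-state stability of one-dimensional quasilinear parabolic systems and a Levi form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-to-state stability (ISS) with respect to the supremum norm of a Dirichlet boundary input is studied for smooth quasilinear parabolic systems $x_t=(A(x)x_\xi)_\xi+f(x)$ on an interval. We attach a Levi form to $A$ and prove an extension theorem of Hartogs type: inputs confined to a set can imitate inputs beyond its boundary wherever this form has a negative tangential direction. As a consequence, bounded boundary values can make the mass in the one-dimensional Keller–Segel system blow up in arbitrarily short time, once the boundary signal may range over an interval longer than an explicit constant. ISS also fails for certain systems of six equations whose diffusion matrix is symmetric and uniformly close to the identity. In contrast, if the linearization at an equilibrium is exponentially stable and $A$ has real spectrum there, ISS holds for smooth data that are small in the supremum norm. No maximum principle is needed for this.

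## 1. Introduction

A basic requirement on a stable control system is that bounded disturbances produce bounded states. Sontag's notion of *input-to-state stability* (ISS) [19] makes this quantitative. If the equilibrium is $0$, the state $x$ and the input $u$ should satisfy
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\|u\|_{L^\infty(0,t)})\tag{1.1}$$
with comparison functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. No derivative of $u$ appears in (1.1). This is the main difficulty when $u$ enters through a Dirichlet condition, because the usual energy method needs time regularity of the boundary values.

For linear parabolic systems the difficulty has been overcome. Jacob, Nabiullin, Partington and Schwenninger [8, Theorem 4.1] proved that an exponentially stable parabolic diagonal system with scalar input is ISS, and even integral ISS, for every control operator with values in the extrapolation space. Their first example is the heat equation with Dirichlet input. The result was extended to a large class of analytic semigroups in [9]. ISS and integral ISS with respect to $L^\infty$ are now known to coincide for all linear systems [3].

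For nonlinear parabolic equations with Dirichlet inputs, the estimates of the form (1.1) known to us rest on comparison or maximum principles; see [10, 15, 22] and the survey [16]. Coupled systems have such principles only under restrictive algebraic conditions [5].

This paper asks whether the linear result persists for the systems
$$x_t=(A(x)x_\xi)_\xi+f(x)\quad(0<\xi<1),\qquad x(t,0)=u(t),\quad x(t,1)=x^*,\tag{1.2}$$
where $x(t,\xi)\in\mathbb R^m$ and $A$, $f$ are smooth. In general it does not, and the obstruction is geometric.

A fast oscillation of amplitude $\varepsilon$ in the input creates a thin boundary layer. Behind this layer the system sees an effective boundary value, which differs from the mean of the input by a term of order $\varepsilon^2$. We stack about $\varepsilon^{-2}$ layers of widely separated thickness, and orient each so that the actual input stays in a prescribed set. The shifts then add up. A Hermitian form, which we call the *Levi form*, tells when the effective value can be pushed out of the set in this way. Table 1 shows the resulting picture.

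| | $A$ constant | $A=A(x)$, small data | $A=A(x)$, large inputs |
|---|---|---|---|
| $m=1$ | ISS | ISS | ISS |
| $m\ge2$ | ISS | ISS if $A(x^*)$ has real spectrum | finite-time blow-up is possible |

*Table 1. ISS of (1.2) in the supremum norm, for $f=0$ and smooth data. The last two entries of the second row are proved here.*

Several ingredients have precedents.

- Effective values of rapidly oscillating Dirichlet data are studied in homogenization, for scalar parabolic equations in [4, 21].
- Stacking layers whose limit differs from their mean is the idea of Wolff's gap series for the $p$-Laplacian [20]. There the maximum principle keeps the solution within the range of its data.
- The successive addition of small oscillations follows the pattern of Nash [17].
- The integrations by parts in Section 4 come from the theory of equations whose coefficients satisfy a Carleson condition [6, 12]. A related theory for small rough *initial* data is developed in [13].

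Section 2 fixes the setting and introduces the Levi form. Section 3 contains the main result, Theorem 3.1. It states that a set of input values can be enlarged across hypersurfaces with a negative tangential Levi direction without creating essentially new trajectories, provided the input starts away from these hypersurfaces.

In Section 4 we prove ISS for small smooth data near an equilibrium, assuming that the linearization is exponentially stable and that $A$ has real spectrum there.

Section 5 applies Theorem 3.1 to two systems. The first is the Keller–Segel model [11], whose solutions in one dimension are global and bounded under Neumann conditions [18]. We show that bounded Dirichlet inputs can make its mass blow up, provided the boundary signal may vary by more than an explicit constant. The second is an arbitrarily small perturbation of six uncoupled heat equations. Open questions are collected in Section 6, and the standard parabolic estimates that we use are recalled in the appendix.

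## 2. Stability notions for quasilinear parabolic systems

### 2.1. The setting and definitions

Throughout, $A:\mathbb R^m\to\mathbb R^{m\times m}$ and $f:\mathbb R^m\to\mathbb R^m$ are of class $C^\infty$, and every eigenvalue of every $A(x)$ has positive real part. The point $x^*\in\mathbb R^m$ is fixed.

**Definition 2.1.** A *trajectory* on an interval $J$ is a function $x\in C^\infty(J\times[0,1];\mathbb R^m)$ that satisfies the differential equation in (1.2) and $x(t,1)=x^*$. Its *input* is $u=x(\cdot,0)$. The system is *forward complete* if each trajectory on a compact interval extends along each smooth extension of its input.

If $f(x^*)=0$, the system is *ISS in $L^p$* if all trajectories satisfy (1.1), with $x-x^*$ and $u-x^*$ in place of $x$ and $u$, and with the norm of $L^p(0,1)$.

**Remark 2.2.** Our counterexamples give unbounded states from one initial state, in bounded time, with uniformly bounded inputs. For such inputs $\int_0^t\mu(|u|)\,ds$ is bounded for every $\mu\in\mathcal K$. The examples therefore also exclude integral ISS, and ISS with respect to any Lebesgue or Orlicz norm of the input, in the sense of [8].

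### 2.2. The Levi form

We write $A'(x)[y]$ for the derivative of $A$ in the direction $y$. All derivatives, and the product $y\cdot y'$, are extended to $\mathbb C^m$ by complex multilinearity.

Let $S(x)=e^{i\pi/4}A(x)^{-1/2}$, with the principal square root. Then $AS^2=iI$, and the eigenvalues of $S$ have positive real part. For $z\in\mathbb C^m$ put $Z(\eta)=e^{-\eta S(x)}z$. Thus $\operatorname{Re}(e^{i\theta}Z(\eta))$ is a solution of $V_\theta=A(x)V_{\eta\eta}$ that decays as $\eta\to\infty$. Define
$$\Gamma(x;z)=2A(x)^{-1}\operatorname{Re}\int_0^\infty A'(x)\big[\overline{Z(\eta)}\big]Z'(\eta)\,d\eta\in\mathbb R^m.\tag{2.1}$$

**Definition 2.3.** The *Levi form* of a smooth real function $\rho$ at $x$ is
$$\mathcal L\rho(x;z)=\rho''(x)(z,\bar z)+\rho'(x)\Gamma(x;z),\qquad z\in\mathbb C^m.$$
We call $x$ a *concave point* of $\rho$ if $\rho'(x)\ne0$ and there is $z\in\mathbb C^m$ with
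$$\rho'(x)z=0,\qquad \mathcal L\rho(x;z)<0.$$

The name is borrowed from several complex variables, where a negative Levi direction forces holomorphic functions to extend across a boundary.

**Remark 2.4.** If $A$ is constant, $\mathcal L\rho$ is the Hessian, and Theorem 3.1 below is a version of the familiar convexification of input sets. If $A=B'$ for a diffeomorphism $B$, then $\Gamma=-A^{-1}B''(z,\bar z)$, and $\mathcal L\rho$ is the Hessian in the coordinates $B(x)$. The examples of Section 5 are not of this kind.

## 3. Large inputs from the viewpoint of the Levi form

The main result concerns a moving family of input sets $U_s$ that advances only through concave points.

**Theorem 3.1.** *Let $O\subset\mathbb R^m$ be open and $\rho\in C^\infty([0,1]\times O)$. Put $\rho_s=\rho(s,\cdot)$ and $U_s=\{y\in O:\rho_s(y)<0\}$. Assume that*
$$P=\{(s,y):\rho(s,y)=0,\ \partial_s\rho(s,y)\le0\}$$
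*is compact, and that $y$ is a concave point of $\rho_s$ whenever $(s,y)\in P$.*

*Let $X$ be a trajectory on $[0,T]$ whose input $v$ takes values in $U_1$, and suppose that $(s,v(0))\notin P$ for all $s$. Then for every $\delta\in(0,1)$ there is a trajectory $x$ on $[0,T]$, with input $u$, such that*

1. *$u$ takes values in $U_0$;*
2. *$x=X$ near $t=0$, and $u(t)=v(t)$ whenever $v(t)=v(0)$;*
3. *$\|x(t)-X(t)\|_{L^2}\le\delta$ for all $t$, and $|x-X|\le\delta$ on $[0,T]\times[\delta,1]$.*

**Corollary 3.2.** *Let $\rho\in C^\infty(\mathbb R^m)$ tend to $+\infty$ at infinity, and suppose that every point with $\rho\ge0$ is concave. Then every trajectory on $[0,T]$ whose input starts in the bounded set $\{\rho<0\}$ can be approximated, as in Theorem 3.1, by trajectories with inputs in that set.*

*If in addition the system is forward complete, $f(x^*)=0$ and $\rho(x^*)<0$, then it is not ISS in $L^\infty$.*

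The Levi form does not involve $f$, so no reaction term removes this obstruction. The proofs are given at the end of the section. We first construct a single layer. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 3.3.** *Let $K\subset\mathbb R^m$ be compact. There are $\sigma,C>0$ with the following property. For $v\in K$ and all sufficiently small $z,w\in\mathbb C^m$, the equation*
$$V_\theta=(A(v+V)V_\eta)_\eta\quad\text{on }\mathbb T\times(0,\infty)\tag{3.1}$$
*has a solution $V=V(v,z,w)$ such that*
$$|V|+|V_\eta|\le C(|z|+|w|)e^{-\sigma\eta},\qquad V(\theta,0)=\operatorname{Re}(ze^{i\theta}+we^{2i\theta})+d(v,z,w).\tag{3.2}$$
*It depends smoothly on $(v,z,w)$, and its first derivatives in these parameters are $O(e^{-\sigma\eta})$. The function $d$ is smooth, and*
$$d(v,z,w)=\tfrac14\Gamma(v;z)+O(|z|^3+|z||w|+|w|^2).\tag{3.3}$$

*Proof.* Choose $\sigma>0$ with $|e^{-\eta S(v)}|\le Ce^{-2\sigma\eta}$ for $v$ near $K$. Let
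$$\mathcal Z=e^{-\sigma\eta}H^1(\mathbb T;L^2(0,\infty)),\qquad \mathcal Y=\{V:\ V,V_\theta,V_\eta,V_{\eta\eta}\in\mathcal Z\},$$
and let $\mathcal Y_0$ consist of those $V\in\mathcal Y$ for which $V(\cdot,0)$ is constant.

The operator $\partial_\theta-A(v)\partial_\eta^2:\mathcal Y_0\to\mathcal Z$ is an isomorphism. To see this, expand in a Fourier series in $\theta$. For the mode $k>0$ we have a Dirichlet problem on the half-line with Green function
$$\tfrac12S_k^{-1}\big(e^{-|\eta-\eta'|S_k}-e^{-(\eta+\eta')S_k}\big)A(v)^{-1},\qquad S_k=\sqrt k\,S(v).$$
Its norm on $e^{-\sigma\eta}L^2$ is $O(1/k)$, and the equation then controls the second derivative. Negative modes follow by conjugation. The zero mode has no boundary condition and is solved uniquely by integrating twice from infinity.

The space $H^1(\mathbb T;H^1(0,\infty))$ is an algebra of bounded functions on which smooth functions vanishing at $0$ act smoothly. Hence
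$$(v,V)\mapsto V_\theta-(A(v+V)V_\eta)_\eta$$
is smooth with values in $\mathcal Z$. We look for $V$ in $e^{-2\sigma\eta}\operatorname{Re}(ze^{i\theta}+we^{2i\theta})+\mathcal Y_0$. The implicit function theorem gives a smooth family of solutions with $V(v,0,0)=0$. This proves (3.2) and the statements on the parameters. It also gives
$$V=\operatorname{Re}(e^{i\theta}Z(\eta))+O(|z|^2+|w|)\quad\text{in }\mathcal Y.\tag{3.4}$$

Let $\langle\cdot\rangle$ denote the mean over $\mathbb T$. By (3.1), the mean flux $\langle A(v+V)V_\eta\rangle$ does not depend on $\eta$. Since it decays, it vanishes. Therefore
$$A(v)d=-\int_0^\infty A(v)\langle V_\eta\rangle\,d\eta=\int_0^\infty\big\langle(A(v+V)-A(v))V_\eta\big\rangle\,d\eta.$$
By (3.4), the leading term of the last integrand is $\frac12\operatorname{Re}A'(v)[\bar Z]Z'$. This gives (3.3). ∎

Next we attach a layer to a given trajectory. It is essential that the admissible amplitude does not depend on the derivatives of that trajectory.

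**Lemma 3.4.** *For each compact $K$ there is $\varepsilon_0>0$ with the following property. Let $X$ be a trajectory on $[0,T]$ with values in $K$ and input $v$. Let $z,w:[0,T]\to\mathbb C^m$ be smooth, zero near $t=0$, and bounded by $\varepsilon_0$. Put*
$$V^\omega(t,\xi)=V(v(t),z(t),w(t))(\omega t,\sqrt\omega\,\xi).$$
*Then for all large $\omega$ there is a trajectory $x^\omega$ on $[0,T]$ with input $v+V^\omega(\cdot,0)$ that equals $X$ near $t=0$. Moreover, $x^\omega-X-V^\omega\to0$ uniformly as $\omega\to\infty$.*

*Proof.* Constants $C$ depend only on $K$, $A$ and $f$. Constants $C_X$ may also depend on $X,z,w$, but not on $\omega$.

Let $\zeta(\xi)$ be smooth, with $\zeta=1$ on $[0,\frac12]$ and $\zeta(1)=0$. Put $W=\zeta V^\omega$ and $y=X+W$. By (3.2),
$$|W|+\xi|W_\xi|\le C\varepsilon_0.\tag{3.5}$$
Let $Q=A(v+V^\omega)V^\omega_\xi$, and let $\dot V$ be the part of $V^\omega_t$ that comes from the parameters $v,z,w$. By (3.1), $V^\omega_t=Q_\xi+\dot V$. Hence
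$$y_t=(A(y)y_\xi+r_1)_\xi+f(y)+r_0,$$
where
$$r_1=A(X)X_\xi+\zeta Q-A(y)y_\xi,\qquad r_0=f(X)-f(y)+\zeta\dot V-\zeta'Q.$$
For $\xi\le\frac12$,
$$r_1=(A(X)-A(y))X_\xi+(A(v+W)-A(X+W))W_\xi,$$
and $|X-v|\le C_X\xi$. For $\xi\ge\frac12$, all terms involving the layer are exponentially small. It follows that $|r_0|+|r_1|\le C_Xe^{-\sigma\sqrt\omega\,\xi/2}$. In particular $r_0,r_1\to0$ in $L^4$.

The function $y+h$ solves the differential equation if
$$h_t=(A(X)h_\xi+F(h))_\xi+H(h),\tag{3.6}$$
where
$$F(h)=(A(y+h)-A(X))h_\xi+(A(y+h)-A(y))y_\xi-r_1,$$
$$H(h)=f(y+h)-f(y)-r_0.$$
We solve (3.6) with zero initial and boundary values, using Lemma A.1 with coefficient $A(X)$. Its constant $C_0$ depends only on $A(K)$. With $\|g\|_\lambda=\|e^{-\lambda t}g\|_{L^4}$, put
$$\|h\|_*=\|h_\xi\|_\lambda+\lambda^{1/2}\|h\|_\lambda+\kappa\|h\|_\infty.$$
For large $\lambda$ and small $\kappa=\kappa(\lambda,X)>0$, the solution of the linear problem satisfies
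$$\|h\|_*\le2C_0(\|F\|_\lambda+\lambda^{-1/2}\|H\|_\lambda).$$

For $\|h\|_\infty,\|\tilde h\|_\infty\le1$, estimate (3.5) gives
$$|F(h)-F(\tilde h)|\le C(\varepsilon_0+\|h\|_\infty)|h_\xi-\tilde h_\xi|+C|h-\tilde h|\Big(|\tilde h_\xi|+\|X_\xi\|_\infty+\frac{\varepsilon_0}{\xi}\Big).$$
We treat the last term by Hardy's inequality $\|g/\xi\|_{L^4}\le\frac43\|g_\xi\|_{L^4}$, valid when $g(0)=0$. On the ball $\|h\|_*\le r\le\kappa$, the fixed point map of (3.6) thus has Lipschitz constant at most
$$C\big(\varepsilon_0+\lambda^{-1/2}(1+\|X_\xi\|_\infty)+r/\kappa\big).$$

We make this less than $\frac12$ by choosing first $\varepsilon_0$, independently of $X$, then $\lambda$ and $\kappa$, and then $r$. The image of $0$ tends to $0$ as $\omega\to\infty$. So for large $\omega$ there is a fixed point $h$, and $\|h\|_\infty\to0$.

All iterates starting from $0$ vanish on a common interval near $t=0$, and so does $h$. The function $x^\omega=y+h$ is a Hölder continuous weak solution with smooth boundary values. It is therefore smooth (see the appendix). ∎

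*Proof of Theorem 3.1.* **Step 1: directions of oscillation.** Near each point of $P$, project a vector $z$ from Definition 2.3 onto $\ker\rho_s'$. This gives a smooth tangential field with negative Levi form. Multiply these fields by cut-off functions and by a large constant.

As $P$ is compact, we obtain finitely many smooth, compactly supported fields $z_1,\dots,z_k:[0,1]\times O\to\mathbb C^m$. Their supports avoid $[0,1]\times\{v(0)\}$ and the zeros of $\rho_s'$. They satisfy $\rho_s'z_j=0$ and $\mathcal L\rho_s(\cdot;z_j)\le0$, and
$$\Delta:=\partial_s\rho-\frac14\sum_{j=1}^k\mathcal L\rho_s(\cdot;z_j)>0\quad\text{on }\{\rho=0\}.\tag{3.7}$$
On $P$ this holds by the choice of the large constant. At the other zeros of $\rho$ it holds because $\partial_s\rho>0$. Put
$$w_j=-\tfrac14\rho_s''(z_j,z_j)\frac{\nabla\rho_s}{|\nabla\rho_s|^2}.$$

Let $K_1\subset O$ be a compact set containing the range of $v$ and a neighbourhood of the projections of the supports of the $z_j$. Let $K_2$ be the union of the range of $X$ and the closed $1$-neighbourhood of $K_1$. Let $K$ be the closed $1$-neighbourhood of $K_2$. We use Lemmas 3.3 and 3.4 with this $K$.

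**Step 2: the effect on input values.** For small $\varepsilon>0$ define
$$\Phi_{j,s,\theta}(y)=y+\operatorname{Re}(\varepsilon z_je^{i\theta}+\varepsilon^2w_je^{2i\theta})+d(y,\varepsilon z_j,\varepsilon^2w_j),$$
with $z_j$ and $w_j$ evaluated at $(s,y)$. This map fixes the points outside the support of $z_j(s,\cdot)$ and moves the others by $O(\varepsilon)$. Hence it maps $K_1$ into itself.

We expand $\rho_s\circ\Phi_{j,s,\theta}$ in $\varepsilon$. The first-order term vanishes. Moreover,
$$\tfrac12\rho_s''\big(\operatorname{Re}(z_je^{i\theta}),\operatorname{Re}(z_je^{i\theta})\big)=\tfrac14\rho_s''(z_j,\bar z_j)+\tfrac14\operatorname{Re}\big(\rho_s''(z_j,z_j)e^{2i\theta}\big),$$
and the last term is cancelled by the contribution of $w_j$. With (3.3) we get, uniformly in $\theta$, $s$ and $y\in K_1$,
$$\rho_s(\Phi_{j,s,\theta}(y))=\rho_s(y)+\frac{\varepsilon^2}4\mathcal L\rho_s(y;z_j)+O(\varepsilon^3).$$
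Let $\tilde y=\Phi_{k,s,\theta_k}\circ\dots\circ\Phi_{1,s,\theta_1}(y)$ with arbitrary phases. The intermediate points are within $O(\varepsilon)$ of $y$. Therefore, for $s\ge\varepsilon^2$,
$$\rho_{s-\varepsilon^2}(\tilde y)=\rho_s(y)-\varepsilon^2\Delta(s,y)+O(\varepsilon^3).$$

By (3.7) and compactness, there is $\gamma>0$ such that $\Delta\ge\gamma$ at all points of $[0,1]\times K_1$ where $|\rho|\le\gamma$. Distinguishing the cases $\rho_s(y)<-\gamma$ and $-\gamma\le\rho_s(y)<0$, we find for small $\varepsilon$ that
$$y\in K_1\cap U_s\quad\Longrightarrow\quad\tilde y\in K_1\cap U_{s-\varepsilon^2}.\tag{3.8}$$
Fix such an $\varepsilon$ with $J=\varepsilon^{-2}\in\mathbb N$. We take it so small that $|\varepsilon z_j|,|\varepsilon^2w_j|\le\varepsilon_0$ and that the corresponding layers satisfy $|V|\le1$.

**Step 3: iteration.** For $s=1,1-\varepsilon^2,\dots,\varepsilon^2$, and for $j=1,\dots,k$ at each such $s$, apply Lemma 3.4 to the current trajectory. If its input is $\tilde v$, take
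$$z(t)=\varepsilon z_j(s,\tilde v(t)),\qquad w(t)=\varepsilon^2w_j(s,\tilde v(t)).$$
These functions vanish near $t=0$. The new input is $\Phi_{j,s,\omega t}(\tilde v(t))$.

At each of the $kJ$ steps, choose $\omega$ so large that the trajectory changes by at most $\delta/(kJ)$ in both senses of assertion 3.

We must also keep the trajectories in $K$. For $\xi\ge\omega^{-1/4}$, the new trajectory differs from the old one by $o(1)$ as $\omega\to\infty$. For $\xi\le\omega^{-1/4}$, it differs by $o(1)$ from $\tilde v(t)+V^\omega(t,\xi)\in K_2$. So we can require that each step increases the maximal distance from $K_2$ by at most $1/(kJ)$. All trajectories then take values in $K$, and Lemma 3.4 applies at every step.

By (3.8), the final input takes values in $U_0$. Assertion 2 holds because no step changes the trajectory near $t=0$ and each $\Phi_{j,s,\theta}$ fixes $v(0)$. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 to $\rho_s=\rho-sR$, where $R>0$ exceeds the maximum of $\rho$ along the given input.

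Under the additional assumptions, there are trajectories on $[0,1]$ that start at $x^*$ and have arbitrarily large inputs. They are large at interior points close to $\xi=0$. By assertion 3, so are their approximations, whose inputs lie in $\{\rho<0\}$. ∎

## 4. Stability for small inputs

The mechanism of Section 3 is quadratic in the amplitude. We now show that small inputs cannot exploit it, however many scales they contain. In this section $x^*=0$ and $A_0=A(0)$.

**Theorem 4.1.** *Assume that $f(0)=0$, that $A_0$ has real spectrum, and that $f'(0)-k^2\pi^2A_0$ is a Hurwitz matrix for all integers $k\ge1$. Then there are $\delta,C,\alpha>0$ such that every trajectory with $\|x(0)\|_\infty\le\delta$ and $\|u\|_\infty\le\delta$ satisfies*
$$\|x(t)\|_\infty\le Ce^{-\alpha t}\|x(0)\|_\infty+C\|u\|_{L^\infty(0,t)}.$$
*Such a trajectory extends along every smooth extension of its input that is bounded by $\delta$.*

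Let $x$ be a trajectory for which $M=\sup|x|$ is small, and put
$$F=(A(x)-A_0)x_\xi.$$
By (A.1), $|F|\le CM^2/\min(\xi,\sqrt t)$. This bound is not integrable at $\xi=0$. The next lemma supplies the missing cancellation.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $M$ be small, $r\le\frac12$ and $t_0\ge8r^2$. Let $\varphi$ be a $C^1$ function on $[t_0-r^2,t_0]\times[0,r]$ that vanishes at $t=t_0-r^2$ and at $\xi=r$. Then*
$$\Big|\iint\varphi F\,d\xi\,dt\Big|\le CM^2r^2\sup\big(|\varphi|+r|\varphi_\xi|+r^2|\varphi_t|\big).$$

*Proof.* Let $\Lambda$ be the diagonal matrix of the eigenvalues of $A_0$, and let $\varepsilon>0$ be small, depending only on $\Lambda$. After a linear change of coordinates, $|A_0-\Lambda|\le\varepsilon$. Then $|A(x)-\Lambda|\le2\varepsilon$ for small $M$. In this proof $C_\Lambda$ depends only on $\Lambda$, whereas $C$ may depend on $A$, $f$ and the coordinates.

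By parabolic scaling we may assume $r=1$. This only multiplies $f$ by a factor at most $1$. On $[t_0-4,t_0]\times[0,2]$, estimate (A.1) gives
$$|x|+\xi|x_\xi|+\xi^2|x_t|+\xi^2|x_{\xi\xi}|\le CM.\tag{4.1}$$
Let $\zeta\ge0$ be a cut-off function on this rectangle that equals $1$ on $[t_0-1,t_0]\times[0,1]$ and vanishes at $t=t_0-4$ and at $\xi=2$. Put
$$E_0=\iint\zeta\,\xi|x_\xi|^2,\qquad E_1=\iint\zeta\,\xi^3|x_t|^2.$$
Both are finite because $x$ is smooth.

**Step 1: an identity.** Let $b(x)$ be a smooth row vector with $b(0)=0$, and put $p=bA^{-1}$. Using $(Ax_\xi)_\xi=x_t-f$, one checks by differentiation that
$$\begin{aligned}b\,x_\xi={}&\partial_\xi\Big(\xi\,b\,x_\xi-\frac{\xi^2}2p\,x_t\Big)+\partial_t\Big(\frac{\xi^2}2p\,x_\xi\Big)+\xi\,pf\\&-\xi\,p'[x_\xi]Ax_\xi+\frac{\xi^2}2\big(p'[x_\xi]x_t-p'[x_t]x_\xi\big).\end{aligned}$$
By (4.1), the two differentiated expressions and $\xi pf$ are $O(M^2)$. Hence, for every $C^1$ function $\psi$ on a subrectangle,
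$$\Big|\iint\psi\,b\,x_\xi\Big|\le C_\Lambda\sup_{|y|\le M}|p'(y)|\iint|\psi|\big(\xi|x_\xi|^2+\xi^3|x_t|^2\big)+C_bM^2\|\psi\|_{C^1}.\tag{4.2}$$

**Step 2: $E_1$ is controlled by $E_0$.** Write $x_t=A(x)x_{\xi\xi}+R$. By (4.1),
$$\iint\zeta\xi^3|R|^2\le CM^2(E_0+1).$$
Integration by parts in $\xi$, and then in $t$, gives
$$\iint\zeta\xi^3\,x_t\cdot x_{\xi\xi}=-3\iint\zeta\xi^2\,x_t\cdot x_\xi+O(M^2).$$
Insert $x_{\xi\xi}=A^{-1}(x_t-R)$ on the left. The symmetric part of $A^{-1}$ is uniformly positive, so
$$E_1\le C_\Lambda\sqrt{E_0E_1}+CM^2(E_0+1).$$
For small $M$ this yields $E_1\le C_\Lambda E_0+CM^2$.

**Step 3: the bound for $E_0$.** Multiply the equation by $\zeta\xi x$ and integrate. By (4.1),
$$\iint\zeta\xi\,x_\xi\cdot Ax_\xi=-\iint\zeta\,x\cdot A(x)x_\xi+O(M^2).$$
The term $x\cdot\Lambda x_\xi$ is a derivative in $\xi$ and contributes $O(M^2)$. To the remainder we apply (4.2) with $b(x)=x^{\mathsf T}(A(x)-\Lambda)$, for which $|p'|\le C_\Lambda\varepsilon+CM$. With Step 2,
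$$E_0\le(C_\Lambda\varepsilon+CM)E_0+CM^2.$$
Choosing first $\varepsilon$ and then $M$ small gives $E_0+E_1\le CM^2$. The lemma now follows from (4.2), with $\psi=\varphi$ and with $b$ any row of $A-A_0$. ∎

**Proposition 4.3.** *Under the assumptions of Theorem 4.1, for each $T>0$ there are $M_0,C_T>0$ with the following property. Let $x$ be a trajectory on $[0,T']$, $T'\le T$, with $M\le M_0$. Let $x^{\rm lin}$ solve $y_t=A_0y_{\xi\xi}+f'(0)y$ with the same initial and boundary values. Then $\sup|x-x^{\rm lin}|\le C_TM^2$.*

*Proof.* Let $G$ be the Dirichlet Green function of $\partial_t-A_0\partial_\xi^2$. By Duhamel's formula and Gronwall's lemma, it suffices to prove
$$\Big|\int_0^t\!\!\int_0^1G_\eta(t-s,\xi,\eta)F(s,\eta)\,d\eta\,ds\Big|\le C_TM^2.\tag{4.3}$$
Fix $t,\xi>0$ and define $\ell(s)$ by $\ell(s)^2=\frac1{100}\min(s,\ \xi^2+t-s,\ 1)$. Put
$$s_0=t,\qquad r_j=\ell(s_j),\qquad s_{j+1}=s_j-r_j^2/2.$$
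The intervals $I_j=(s_j-r_j^2,s_j]$ cover $(0,t]$ with bounded overlap, and $\ell$ is comparable to $r_j$ on $I_j$.

Take a subordinate partition of unity $\chi_j$ with $|\chi_j'|\le Cr_j^{-2}$. Take also a smooth $\zeta$ with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$. We apply Lemma 4.2 to the entries of $\chi_j(s)\zeta(\eta/r_j)G_\eta$. By (A.3), these pieces contribute to (4.3) at most
$$C_TM^2\int_0^t\frac{\xi\,ds}{(\xi+\sqrt{t-s})^3}\le C_TM^2.$$
On the support of the remaining piece, $\eta\ge\ell(s)/C$, and so $|F|\le CM^2/\ell(s)$. By (A.2), its contribution is at most
$$C_TM^2\int_0^t\min\Big(\frac1{\sqrt{t-s}},\frac\xi{t-s}\Big)\frac{ds}{\ell(s)}\le C_TM^2.\qquad∎$$

*Proof of Theorem 4.1.* By expansion in a sine series, the linearized system is exponentially stable in $L^2$. By smoothing, it is so in $L^\infty$. Its response to a bounded input is bounded on bounded time intervals, by (A.3) with $\eta=0$ and Gronwall's lemma. Together these facts give
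$$\|x^{\rm lin}(t)\|_\infty\le C_1e^{-\alpha_1t}\|x(0)\|_\infty+C_1\|u\|_{L^\infty(0,t)}.$$
Choose $T$ with $C_1e^{-\alpha_1T}\le\frac14$. For small data, Proposition 4.3 and a continuity argument give
$$\|x(t)\|_\infty\le2C_1\big(\|x(0)\|_\infty+\|u\|_{L^\infty(0,t)}\big),\qquad t\le T.$$
A second application gives
$$\|x(T)\|_\infty\le\tfrac12\|x(0)\|_\infty+2C_1\|u\|_{L^\infty(0,T)}.$$
If $\delta$ is small, this can be iterated, and the estimate follows. Since $A(x)$ stays close to $A_0$, the trajectory can be continued (see the appendix). ∎

## 5. Two examples

### 5.1. The Keller–Segel system

Let $D>0$ and $\chi\neq0$. Consider a cell density $n$ and a chemical signal $c$ governed by
$$n_t=(n_\xi-\chi nc_\xi)_\xi,\qquad c_t=Dc_{\xi\xi}+g(n,c).\tag{5.1}$$
We assume that $g$ is smooth and that $|g(n,c)|\le C(1+|n|)$ for $c$ in bounded sets. This covers signal production, $g=n-c$, and signal consumption, $g=-nc$.

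**Theorem 5.1.** *Let $I$ be a bounded open interval of length*
$$|I|>\frac{\pi(1+D)}{|\chi|\sqrt D},\tag{5.2}$$
*and let $x^*=(n^*,c^*)\in(0,\infty)\times I$. Consider a trajectory of (5.1) on $[0,t_0]$ with $n>0$ and constant input $x^*$. For every $T>t_0$ it can be continued to an interval $[0,T^*)$, $T^*\le T$, in such a way that*
$$0<n(t,0)<2n^*\quad\text{and}\quad c(t,0)\in I\quad\text{for all }t<T^*,$$
*and*
$$\limsup_{t\uparrow T^*}\int_0^1n(t,\xi)\,d\xi=\infty.$$

*Proof.* **Step 1: the Levi form.** Here
$$A(n,c)=\begin{pmatrix}1&-\chi n\\0&D\end{pmatrix}.$$
Let $z=(\nu,1)$ with $\nu$ real, and suppose first that $D\ne1$. With $q=e^{i\pi/4}$ and $b=\chi n/(1-D)$,
$$Z(\eta)=e^{-q\eta/\sqrt D}(b,1)+e^{-q\eta}(\nu-b,0).$$
We have $A'[\bar Z]Z'=(-\chi\bar Z_1Z_2',0)$ and $A^{-1}(1,0)=(1,0)$. So (2.1) gives
$$\Gamma=2\chi\Big(\frac b2+\frac{\nu-b}{1+D}\Big)(1,0)=\frac{\chi(2\nu-\chi n)}{1+D}\,(1,0).$$
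By continuity, the last formula also holds for $D=1$.

For $\rho=n-N(c)$ and the tangent vector $z=(N',1)$, we obtain on $\{\rho=0\}$
$$\mathcal L\rho=-LN,\qquad LN:=N''-\frac{2\chi}{1+D}N'+\frac{\chi^2}{1+D}N.$$
Note that $L1>0$. Moreover,
$$L\big(e^{\chi c/(1+D)}\phi\big)=e^{\chi c/(1+D)}(\phi''+\kappa^2\phi),\qquad\kappa=\frac{|\chi|\sqrt D}{1+D}.$$

**Step 2: the family of input sets.** By (5.2), $I$ contains a closed interval $[c_1,c_1+\pi/\kappa]$. Let $\phi$ equal $\sin\kappa(c-c_1)$ on this interval and $0$ elsewhere. Then $\phi''+\kappa^2\phi$ is a positive measure. Mollifying $\phi$ and multiplying by the exponential, we obtain $\psi\in C_c^\infty(I)$ with $\psi\ge0$ and $L\psi\ge0$. We normalize it so that $\psi(c_0)=1$ for some $c_0$.

For $R>0$ put
$$O=(0,\infty)\times I,\qquad\rho_s(n,c)=n-(2-s/2)n^*-sR\psi(c).$$
By Step 1, every zero of $\rho_s$ is a concave point. On the set $P$ of Theorem 3.1 we have $\psi(c)\ge n^*/(2R)$ and $n\ge\frac32n^*$. So $P$ is compact and contains no point $(s,x^*)$. Finally,
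$$U_0=(0,2n^*)\times I,\qquad U_1=\{(n,c)\in O:\ n<\tfrac32n^*+R\psi(c)\}.$$

**Step 3: a large pulse with values in $U_1$.** Suppose that a trajectory with $n>0$ is given up to time $t_1$, and that its input equals $x^*$ near $t_1$. Fix smooth functions on $[0,1]$ as follows:

- $p_1$ has values in $[0,1]$ and compact support in $(0,1)$, and $p_1=1$ on $[\frac13,\frac12]$;
- $p_2$ has values in $I$, equals $c^*$ near $0$ and $1$, and equals $c_0$ on the support of $p_1$.

Let $\tau=R^{-3/2}$, and continue the input on $[t_1,t_1+\tau]$ by
$$v(t)=(n^*+Rp_1,\ p_2)\big((t-t_1)/\tau\big)\in U_1.$$
We claim that for large $R$ the trajectory exists on this interval and reaches mass at least $R^{1/4}/C$. Constants may depend on the state at $t_1$, but not on $R$.

Let $n^0$ and $c^0$ solve the heat equations with diffusivities $1$ and $D$ and the same data. Then $|n^0|\le CR$, $|c^0|\le C$ and $|c^0_\xi|\le C\tau^{-1/2}$.

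As long as $\tau\sup|g(n,c)|\le1$, Duhamel's formula gives $|c|\le C$ and $|c_\xi|\le C\tau^{-1/2}$. By (A.2),
$$|n-n^0|(t,\xi)\le\frac C{\sqrt\tau}\int_{t_1}^t\min\Big(\frac1{\sqrt{t-s}},\frac\xi{t-s}\Big)\|n(s)\|_\infty\,ds.\tag{5.3}$$
The singular Gronwall lemma, in the variable $(t-t_1)/\tau$, yields $|n|\le CR$. Hence $\tau\sup|g(n,c)|\le CR^{-1/2}$, and for large $R$ the bounds persist. Since $nc_\xi$ and $g(n,c)$ are bounded, the solution stays uniformly Hölder continuous. It therefore exists up to $t_1+\tau$.

By (5.3), $|n-n^0|\le CR(\xi/\sqrt\tau)^{1/2}$. At time $t_1+\tau/2$, the boundary value of $n^0$ has been at least $R$ for a time $\tau/6$. Thus $n\ge R/2$ for $\xi\le\sqrt\tau/C$ at that time. The maximum principle for the first equation gives $n>0$. So the mass is at least $R\sqrt\tau/C=R^{1/4}/C$, as claimed.

**Step 4: conclusion.** Apply Theorem 3.1 on $[t_1,t_1+\tau]$ to the pulse. We get a smooth continuation whose input lies in $U_0$ and equals $x^*$ near $t_1+\tau$. Its density is positive, and its mass reaches at least $R^{1/4}/C-1$.

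We repeat this construction, starting at $t_0$. In the $j$th round we choose $R$ so large that the mass reaches $j$ and $\tau\le2^{-j}(T-t_0)$. ∎

**Remark 5.2.** Let $g=n-c$, $n^*=c^*$ and $\chi n^*<1+D\pi^2$. Then Theorem 4.1 applies at $x^*$. The same system is thus ISS for small inputs and blows up from equilibrium under larger bounded ones. Condition (5.2) does not depend on $n^*$, so the boundary density may be arbitrarily small.

If $g$ does not depend on $n$, the first equation is linear in $n$. By comparison, the boundary density may then be raised to the constant $2n^*$ before the oscillations begin. In this case the oscillating signal alone causes the blow-up.

### 5.2. A perturbation of the heat equation

The matrix in (5.1) is neither bounded nor symmetric. The next result shows that these features are not needed for ISS to fail.

**Theorem 5.3.** *Let $m\ge6$, $f=0$, $x^*=0$ and $\varepsilon>0$. There is a smooth symmetric $A$ with $|A(x)-I|\le\varepsilon$ for all $x$ such that the following hold.*

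1. *The system is forward complete, and*
$$\|x(t)\|_{L^2}\le e^{-t}\|x(0)\|_{L^2}+C\|u\|_{W^{1,\infty}(0,t)}.$$
2. *Every trajectory on $[0,T]$ starting at $0$ is a limit in $C([0,T];L^2)$ of trajectories starting at $0$ with $|u|<\varepsilon$.*
3. *For every $T>0$, the states reached from $0$ within time $T$ by inputs with $|u|<\varepsilon$ are unbounded in $L^1$.*

*In particular, the system is not ISS in any $L^p$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $\hat x=x/|x|$, $\lambda=20\varepsilon^{-2}$ and
$$a(y)=\cos y_1\,e_2+\sin y_1\,e_3+\cos y_4\,e_5+\sin y_4\,e_6.$$
Take a smooth $\zeta$ with values in $[0,1]$ that is $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put
$$A(x)=I+\frac\varepsilon4\,\zeta(|x|/\varepsilon)\big(\hat x\otimes a(\lambda x)+a(\lambda x)\otimes\hat x\big).$$

Forward completeness holds because $A$ is uniformly close to $I$ (see the appendix). For $y=x-(1-\xi)u$, the energy estimate reads
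$$\frac d{dt}\|y\|_{L^2}^2+\|y_\xi\|_{L^2}^2\le C(|u|^2+|\dot u|^2).\tag{5.4}$$
With Poincaré's inequality, this proves assertion 1.

Let $\rho=(|x|^2-\varepsilon^2)/2$ and $|x|\ge\varepsilon$. Since $S=e^{i\pi/4}I+O(\varepsilon)$, we have for $|z|=1$
$$\int_0^\infty\bar Z\otimes Z'\,d\eta=-\frac{1+i}2\,\bar z\otimes z+O(\varepsilon).$$
If also $x\cdot z=0$, then (2.1) gives
$$\mathcal L\rho(x;z)=1+O(\varepsilon)-\frac{\varepsilon\lambda|x|}4\big(Q(z)+O(\varepsilon)\big),$$
where
$$Q(z)=\operatorname{Re}\big[(1+i)\,(a'(\lambda x)\bar z)\cdot z\big].$$
The implied constants do not depend on $x$ or $\lambda$.

We have $a'\bar z=\bar z_1b_1+\bar z_4b_2$, where $e_1,b_1,e_4,b_2$ are orthonormal. On the complex plane spanned by
$$e_1+e^{-i\pi/4}b_1\quad\text{and}\quad e_4+e^{-i\pi/4}b_2,$$
the form $Q$ equals $|z|^2/\sqrt2$. This plane contains a unit vector with $x\cdot z=0$. Since $\varepsilon\lambda|x|/4\ge5$, the Levi form is negative at that vector. So every point with $\rho\ge0$ is concave, and assertion 2 follows from Corollary 3.2.

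Finally, let $x$ start at $0$ with input $u=R\phi(t)e_1$, where $0\neq\phi\in C_c^\infty(0,T)$. By (5.4), $\int_0^T\|x_\xi\|_{L^2}^2\,dt\le CR^2$. Integrating the derivative of $|x|^{3/2}$ in $\xi$ gives
$$|u(t)|^3\le\tfrac94\|x(t)\|_{L^1}\|x_\xi(t)\|_{L^2}^2.$$
Hence $\sup_t\|x(t)\|_{L^1}\ge R/C$. As $R$ is arbitrary, assertion 3 follows from assertion 2. ∎

## 6. Conclusions and outlook

The ISS property of linear parabolic systems with Dirichlet inputs persists locally for smooth quasilinear systems, under the spectral assumptions of Theorem 4.1. It does not persist globally. By Theorem 5.3, uniform parabolicity, symmetry, exponential stability and an ISS estimate involving $\dot u$ do not together imply (1.1). A global ISS theorem for (1.2) in the supremum norm needs a hypothesis on $A$ that rules out the situation of Corollary 3.2.

The Levi form has been shown to give an obstruction only. We do not know whether the absence of such obstructions implies ISS under natural dissipativity assumptions, and we do not claim that the constant in (5.2) is optimal. Further questions are the extension of Theorem 4.1 to non-real spectrum and to merely measurable inputs, and the form that the theory takes in several space dimensions.

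## Appendix. Parabolic estimates

We use the following standard facts on systems that are parabolic in the sense of Petrovskii; see [1, 2] and [14, Chapter VII].

- Smooth compatible data determine a unique maximal trajectory.
- By Schauder estimates, a Hölder continuous weak solution with $x_\xi\in L^4$ and smooth boundary values is smooth for positive times.
- Consequently, a trajectory can be continued as long as it remains uniformly Hölder continuous and its input remains smooth.

The next lemma is also standard; compare [7]. We recall its proof because the dependence of the constant matters. Write $\|g\|_\lambda=\|e^{-\lambda t}g\|_{L^4((0,T)\times(0,1))}$.

**Lemma A.1.** *Let $\mathcal A$ be a compact set of matrices with spectrum in the open right half-plane. There is $C_0=C_0(\mathcal A)$ with the following property. For every continuous $a:[0,T]\times[0,1]\to\mathcal A$ and all $F,H\in L^4$, the problem*
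$$h_t=(ah_\xi+F)_\xi+H$$
*with zero initial and boundary values has a unique solution with $h_\xi\in L^4$. For $\lambda\ge\lambda_0(a)$,*
$$\|h_\xi\|_\lambda+\lambda^{1/2}\|h\|_\lambda\le C_0\big(\|F\|_\lambda+\lambda^{-1/2}\|H\|_\lambda\big).$$
*Moreover, a Hölder norm of $h$ is bounded by $C(a,T)(\|F\|_{L^4}+\|H\|_{L^4})$.*

*Proof.* For constant $a$ on the line, the estimate holds for all $\lambda>0$ by the Marcinkiewicz multiplier theorem, uniformly on $\mathcal A$. Odd reflection gives it on a half-line.

For general $a$, use a partition of unity with bounded overlap, so fine that the oscillation of $a$ on each patch can be absorbed. The terms containing derivatives of the cut-off functions are bounded by
$$C(a)\big(\|h\|_\lambda+\lambda^{-1/2}\|h_\xi\|_\lambda+\lambda^{-1/2}\|F\|_\lambda\big),$$
and they are absorbed for large $\lambda$. Existence follows by the method of continuity along $(1-\vartheta)I+\vartheta a$.

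The last assertion follows from the embedding of $L^4(W^{1,4})\cap W^{1,4}(W^{-1,4})$ into a Hölder space, valid in one space dimension. ∎

By perturbation, the estimate also holds for every measurable $a$ that is uniformly close to a constant matrix in $\mathcal A$. A trajectory along which $A(x)$ stays close to such a matrix can therefore be continued.

The local version of this estimate, followed by Schauder estimates and parabolic scaling, gives the following. If $x^*=0$, $f(0)=0$ and $M=\sup|x|$ is small, then
$$r|x_\xi|+r^2|x_{\xi\xi}|+r^2|x_t|\le CM,\qquad r=\min(\xi,\sqrt t).\tag{A.1}$$

Finally, let $G(t,\xi,\eta)$ be the Dirichlet Green function on $(0,1)$ of a parabolic operator $\partial_t-A_0\partial_\xi^2$ with constant $A_0$. It is obtained by reflections from the kernel $(4\pi tA_0)^{-1/2}\exp(-\xi^2A_0^{-1}/4t)$, which satisfies Gaussian bounds together with its derivatives. Since $G$ vanishes at $\xi=0$, for $t\le T$ we get
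$$\int_0^1|G|\,d\eta\le C_T,\qquad\int_0^1|G_\eta|\,d\eta\le C_T\min\Big(\frac1{\sqrt t},\frac\xi t\Big).\tag{A.2}$$
For $\eta\le\frac14\min(\xi+\sqrt t,1)$ and $j+l\le1$, we also get
$$|\partial_\eta^j\partial_t^lG_\eta|\le C_T\,\xi\,(\xi+\sqrt t)^{-3-j-2l}.\tag{A.3}$$
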